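# Convergence of non-smooth descent methods restarted at their limit points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Steepest descent with backtracking may converge to a non-critical point of a non-smooth function. We restart the method at that point with a fresh stepsize, then at the limit of the restart points, and so on. Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz, with a bounded initial level set on which its Clarke subgradients have norm at most $L$. We prove that every limit of nesting depth $k$ has a Clarke subgradient of norm at most $L/\sqrt{1+(1-\gamma)^2k}$, where $\gamma$ is the Armijo constant. An example in $\mathbb R^{k+1}$ attains $L/\sqrt{1+k}$. When steps are counted by ordinals, a critical point is reached by stage $\omega^\omega$, and this bound is attained. It improves to $\omega^{2n}$ for semismooth functions, and to a finite multiple of $\omega^n$ for definable functions, where the exponent $n$ is optimal. The ordinal bounds for Lipschitz and for definable functions also hold for subgradient-oriented methods with variable metrics and cutting planes. All results assume restarts at exact limit points.

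**Key words:** Non-smooth non-convex optimization, steepest descent, jamming, restart, transfinite iteration, Kurdyka-Łojasiewicz inequality, semismooth function, definable function.

## 1 Introduction

For a smooth function with bounded level sets, steepest descent with Armijo backtracking leads to critical points. It has been known since the 1970s that steepest descent loses this property in the non-smooth case, even for convex functions and exact linesearch [10, 19, 12]. The iterates *jam*: they converge, but their limit is not critical. See [3] for an analysis with inexact linesearch.

Our starting point is the work of Noll [17], who separates two issues. The Kurdyka-Łojasiewicz inequality gives the iterates finite length. Criticality of the limit comes from a second hypothesis, strictness of the standard model $f(x)+f^\circ(x,y-x)$. This holds for upper $C^1$ functions, but fails at a convex kink.

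Here we ask what the method achieves without the second hypothesis. At a non-critical limit it can be started again. It may jam again, and the restart points may themselves converge to a non-critical point, which we call a limit of depth 2. Limits of depth $k$ are defined in the same way. Since the objective decreases, the process must stop at some countable ordinal, an argument familiar from Caristi's theorem [6]. That argument gives no bound on the ordinal, and no reason why one jam should be better than another.

We show that each level of nesting makes a definite amount of progress. For steepest descent on any locally Lipschitz function with a bounded initial level set, a limit $x$ of depth $k$ satisfies

$$\operatorname{dist}(0,\partial f(x))\le \frac{L}{\sqrt{1+(1-\gamma)^2k}}. \tag{1}$$

Here $L$ bounds the subgradients on the level set. A subgradient of norm at most $\epsilon$ is therefore obtained by stage $\omega^{O(L^2/\epsilon^2)}$, and among bounds independent of the dimension this order is optimal. The complexity $\epsilon^{-2}$ of smooth steepest descent thus survives as the number of nested loops. For semismooth functions, which include all convex functions, depth $2n$ gives exact criticality. For definable functions, non-critical limits have depth at most $n$.

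The established remedies for jamming change the method. Bundle and Goldstein-type methods collect subgradients at nearby points [19, 21, 14], and [20] gives a recent Kurdyka-Łojasiewicz analysis of bundle methods for weakly convex functions. The subgradient method gives up descent. It finds critical points of definable functions [9], but may fail for general Lipschitz functions [8]. Recent work on linesearch along a single subgradient, such as [13], stays within the upper $C^2$ class. To our knowledge, the restarted process has not been analyzed before.

Our results describe the dynamics of descent methods and do not provide a finite algorithm. No bound on the number of oracle calls can guarantee a small Clarke subgradient for all Lipschitz functions [21]. Even the weaker Goldstein stationarity has a deterministic cost exponential in the dimension [15].

Two ingredients are borrowed. The length estimate follows [1, 17]. The computation of the shortest vector on a segment goes back to Wolfe [19], and is used for Goldstein subgradients in [21, 14]. The new observation is that a passage to the limit performs this computation by itself, so that a jam acts like a null step of a bundle method. A link between dimension and nested accumulation of switching times is also known for hybrid systems [2].

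Sections 2 to 4 introduce the function classes and the method. Section 5 deals with finite length, and section 6 contains the key proposition. The main theorem is proved in section 7 and discussed in section 8. Section 9 gives the lower bounds.

## 2 Kurdyka-Łojasiewicz inequality and semismoothness

Throughout, $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz and $\partial f$ is its Clarke subdifferential. We put

$$\sigma(x)=\operatorname{dist}(0,\partial f(x))$$

and call $x$ critical if $\sigma(x)=0$. The map $\partial f$ is locally bounded and upper semicontinuous, with nonempty compact convex values. Hence $\sigma$ is lower semicontinuous. By Lebourg's mean value theorem, $f(y)-f(x)=h^\top(y-x)$ for some $h\in\partial f(z)$ with $z\in[x,y]$. See [7] for these facts.

The *strong KL-inequality* holds at $x^*$ if

$$\kappa'(f(x)-f(x^*))\,\sigma(x)\ge1$$

for all $x$ in a neighborhood $U$ of $x^*$ with $0<f(x)-f(x^*)<\eta$. Here $\eta>0$, and $\kappa:[0,\eta]\to[0,\infty)$ is continuous and concave, with $\kappa(0)=0$, and of class $C^1$ with $\kappa'>0$ on $(0,\eta)$. At a non-critical point the inequality always holds, with $\kappa(s)=2s/\sigma(x^*)$.

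*Definable* means definable in an o-minimal expansion of the real field [18]. Semialgebraic functions are an example. Locally Lipschitz definable functions satisfy the strong KL-inequality everywhere [5].

Following Mifflin [16], $f$ is *semismooth* if, for all $x$ and $w$, the sequence $v_j^\top w$ converges whenever

$$T_j\to0^+,\qquad w_j\to w,\qquad v_j\in\partial f(x+T_jw_j).$$

Interlacing two sequences shows that the limit depends only on $x$ and $w$. Convex functions and their differences are semismooth, and so are locally Lipschitz definable functions [4].

## 3 Subgradient-oriented descent

Fix $0<\gamma<\widetilde\gamma\le1$, $0<\theta<1$ and $0<\lambda\le\Lambda$. Let $\mathscr P$ be the compact set of symmetric matrices with eigenvalues in $[\lambda,\Lambda]$.

**Definition 1.** *A descent step at a non-critical point $x$, with initial stepsize $t^\sharp>0$, is a point $x^+=x-tPg$, where $t>0$, $P\in\mathscr P$ and $g\in\partial f(x)$ satisfy the following conditions.*

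$(D_1)$ $\ f(x)-f(x^+)\ge\gamma t\,g^\top Pg$.

$(D_2)$ *Either $t=t^\sharp$, or the step is backtracked. The latter means that there exist $0<t'\le t/\theta$ and $g'\in\partial f(x)$ with*

$$f(x)-f(x-t'Pg')<\gamma t'\,g'^\top Pg',\qquad \min_{v\in\partial f(x)}v^\top Pg'\ge\widetilde\gamma\,g'^\top Pg'.$$

We speak of *steepest descent* when $\lambda=\Lambda=\widetilde\gamma=1$ and $g=g'$ is the element of least norm of $\partial f(x)$. Since $f^\circ(x,-g)=-\|g\|^2$, all small $t$ satisfy $(D_1)$, and Armijo backtracking produces a descent step. The *plain method* is steepest descent in which $t$ is the first of $1,\theta,\theta^2,\dots$ to satisfy $(D_1)$.

**Remark 1.** Definition 1 also covers the cutting plane procedure [17, Algorithm 1], whose metric matrix is our $P^{-1}$. Its trial points have the form $x-tPg$ with an aggregate subgradient $g\in\partial f(x)$, and its predicted decrease is $t\,g^\top Pg$. Its acceptance test is $(D_1)$. It reduces the stepsize only when the two inequalities in $(D_2)$ hold, and the last reduction supplies $t'$ and $g'$.

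With $c_0=\gamma\lambda/\Lambda$, condition $(D_1)$ implies

$$f(x)-f(x^+)\ge c_0\,\sigma(x)\,\|x^+-x\|. \tag{2}$$

## 4 Algorithm

We index iterates by ordinals. An ordinal $1\le\alpha<\omega^\omega$ has a unique expansion

$$\alpha=\omega^rm_r+\dots+\omega m_1+m_0$$

with integers $m_i\ge0$ and $m_r>0$. The $m_i$ may be read as the counters of nested loops. The *depth* $\operatorname{dep}(\alpha)$ is the least $k$ with $m_k\ne0$.

If $\operatorname{dep}(\alpha)=k\ge1$, then $\alpha=\beta+\omega^k$, where $\beta$ is zero or has depth at least $k$. We put

$$\alpha_j=\beta+\omega^{k-1}j,\qquad j=1,2,\dots$$

These ordinals have depth $k-1$ and increase to $\alpha$. For $\alpha=\omega^\omega$ we put $\alpha_j=\omega^j$.

---

**Algorithm 1. Restarted descent.**

**Parameters:** those of section 3, and $t_0>0$.

1. **Initialize.** Choose $x^1$ and $t_1^\sharp\ge t_0$.
2. **Stopping.** Stop at stage $\alpha$ if $x^\alpha$ is critical or $\alpha=\omega^\omega$.
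3. **Descent.** Otherwise take a descent step $x^{\alpha+1}=x^\alpha-t_\alpha P_\alpha g_\alpha$ with initial stepsize $t^\sharp_\alpha$. Choose $t^\sharp_{\alpha+1}\ge\min\{t_\alpha,t_0\}$.
4. **Restart.** At a limit ordinal $\alpha$, let $x^\alpha$ be an accumulation point of $(x^{\alpha_j})_j$. Choose $t^\sharp_\alpha\ge t_0$.

---

We denote the stopping stage by $\tau$. Between restarts, the stepsize may be fully memorized, as in [17].

We assume from now on that $\Omega=\{x:f(x)\le f(x^1)\}$ is bounded, and that $\|v\|\le L$ for all $v\in\partial f(x)$ and $x\in\Omega$. The values $f(x^\alpha)$ decrease strictly, so the iterates stay in $\Omega$ and step 4 is always possible. At a limit ordinal we have $f(x^\alpha)=\inf_{\beta<\alpha}f(x^\beta)$.

## 5 Finite length

The next lemma shows that the accumulation points in step 4 are true limits, except possibly at the last stage.

**Lemma 1.** *Let $\alpha\le\tau$ be a limit ordinal. Suppose the strong KL-inequality holds at $x^\alpha$, as it does when $x^\alpha$ is non-critical. Then $x^\beta\to x^\alpha$ as $\beta\uparrow\alpha$, the sum $\sum_{\beta<\alpha}\|x^{\beta+1}-x^\beta\|$ is finite, and*

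$$x^\beta-x^\alpha=\sum_{\beta\le\xi<\alpha}t_\xi P_\xi g_\xi\qquad\text{for all }\beta<\alpha. \tag{3}$$

**Proof:** We use induction on $\alpha$. All earlier iterates are non-critical, so the conclusions hold at all smaller limit ordinals.

Take $r>0$ with $B(x^\alpha,2r)\subset U$, and put

$$e_\beta=c_0^{-1}\kappa\big(f(x^\beta)-f(x^\alpha)\big)$$

for $\beta$ close to $\alpha$. Choose $\beta_0$ among the $\alpha_j$ such that $f(x^{\beta_0})-f(x^\alpha)<\eta$, $\|x^{\beta_0}-x^\alpha\|<r$ and $e_{\beta_0}<r$.

If $\beta_0\le\beta<\alpha$ and $x^\beta\in U$, then concavity of $\kappa$, the KL-inequality and (2) give

$$\|x^{\beta+1}-x^\beta\|\le e_\beta-e_{\beta+1}. \tag{4}$$

It follows by induction on $\beta\in[\beta_0,\alpha)$ that $\|x^\beta-x^{\beta_0}\|\le e_{\beta_0}-e_\beta$, and hence $x^\beta\in B(x^\alpha,2r)$. At successors we use (4), and at limits we use the convergence already known. Since $r$ may be arbitrarily small, $x^\beta\to x^\alpha$.

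The intervals $(e_{\beta+1},e_\beta)$ are disjoint, so by (4) the steps from $\beta_0$ on have total length at most $e_{\beta_0}$. The earlier steps have finite total length by the induction hypothesis. Finally, (3) follows by transfinite induction on the upper index, using absolute summability and convergence at limit ordinals. □

## 6 Chains of subgradients

We now describe what the subdifferential at a limit retains from the trial steps rejected on the way.

**Definition 2.** *For nonempty compact convex sets $K\subset K'$, we write $K\prec K'$ if there exist $g\in K$, $h\in K'$ and $P\in\mathscr P$ with*

$$\min_{v\in K}v^\top Pg\ge\widetilde\gamma\,g^\top Pg,\qquad h^\top Pg\le\gamma\,g^\top Pg. \tag{5}$$

Subtracting the two inequalities gives

$$\operatorname{dist}(h,K)\ge c_1\|g\|,\qquad c_1=(\widetilde\gamma-\gamma)\lambda/\Lambda. \tag{6}$$

The nonempty compact convex subsets of the closed ball of radius $L$ form a compact space in the Hausdorff metric. The relation $\prec$ is closed on this space, since $g$, $h$ and $P$ range over compact sets.

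**Proposition 1.** *Let $x^\alpha$ be a non-critical iterate with $\alpha<\omega^\omega$ and $\operatorname{dep}(\alpha)=k$. Then there is a chain*

$$K_0\prec K_1\prec\dots\prec K_k=\partial f(x^\alpha).$$

*If $k\ge1$, then $K_{k-1}$ is the limit of a subsequence of the sets $\partial f(x^{\alpha_j})$.*

*For steepest descent on a semismooth function, the chain can be chosen so that each $K_i$, $1\le i\le k$, contains a vector $w_i$ for which $v\mapsto v^\top w_i$ is constant on $K_{i-1}$.*

**Proof:** We use induction on $k$. The case $k=0$ is trivial, so let $k\ge1$.

1) We first show that infinitely many of the steps at the $x^{\alpha_j}$ are backtracked. By Lemma 1, $x^{\alpha_j}\to x^\alpha$, so $\|g_{\alpha_j}\|\ge\sigma(x^\alpha)/2$ for large $j$. Also

$$f(x^{\alpha_j})-f(x^{\alpha_j+1})\le f(x^{\alpha_j})-f(x^\alpha)\to0.$$

Hence $(D_1)$ gives $t_{\alpha_j}\to0$.

If $k\ge2$, every $\alpha_j$ is a restart, so $t^\sharp_{\alpha_j}\ge t_0$, and the claim follows. If $k=1$, the $\alpha_j$ are consecutive. With only finitely many backtracked steps we would eventually have $t_{\alpha_{j+1}}\ge\min\{t_{\alpha_j},t_0\}$, which contradicts $t_{\alpha_j}\to0$. From now on we keep only the backtracked indices $j$.

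2) Let $t_j'$ and $g_j'$ be given by $(D_2)$, and write $P_j=P_{\alpha_j}$. Then $t_j'\to0$. The mean value theorem, applied to the rejected step, gives $z_j\to x^\alpha$ and $h_j\in\partial f(z_j)$ with

$$h_j^\top P_jg_j'<\gamma\,g_j'^\top P_jg_j'.$$

By the induction hypothesis there are chains $K_0^j\prec\dots\prec K_{k-1}^j=\partial f(x^{\alpha_j})$. Pass to a subsequence on which $K_i^j\to K_i$ for each $i$, $g_j'\to g$, $h_j\to h$ and $P_j\to P$. Then $K_0\prec\dots\prec K_{k-1}$ and $g\in K_{k-1}$.

By upper semicontinuity, $K_k:=\partial f(x^\alpha)$ contains both $K_{k-1}$ and $h$. The last inequality and the second inequality of $(D_2)$ give (5) in the limit. Thus $K_{k-1}\prec K_k$.

3) Consider steepest descent on a semismooth function. For $i<k$ we obtain $w_i$ as a subsequential limit of the corresponding vectors in $K_i^j$.

To find $w_k$, put $T_j=\sum_{\alpha_j\le\xi<\alpha}t_\xi$. The path has finite length and the $\|g_\xi\|$ are eventually bounded away from zero, so $T_j\to0$. By (3),

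$$x^{\alpha_j}=x^\alpha+T_j\bar g_j,\qquad \bar g_j=T_j^{-1}\sum_{\alpha_j\le\xi<\alpha}t_\xi g_\xi.$$

As $\xi\uparrow\alpha$, the distance from $g_\xi$ to the convex set $K_k$ tends to zero. A subsequence of the averages $\bar g_j$ therefore converges to some $w_k\in K_k$.

Every $v\in K_{k-1}$ is a limit of vectors $v_j\in\partial f(x^\alpha+T_j\bar g_j)$. By semismoothness, $v^\top w_k$ does not depend on $v$. □

## 7 Convergence

**Theorem 1.** *Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz with $\Omega$ bounded. Every run of algorithm 1 has the following properties.*

1. *The final iterate $x^\tau$, where $\tau\le\omega^\omega$, is critical. Every iterate of depth $k\ge1$ satisfies*
$$\sigma(x^\alpha)\le\frac{2L}{c_1\big((k+1)^{1/n}-1\big)}. \tag{7}$$

2. *For steepest descent, every iterate of depth $k$ satisfies*
$$\sigma(x^\alpha)\le\frac{L}{\sqrt{1+(1-\gamma)^2k}}.$$

3. *For steepest descent on a semismooth function, non-critical iterates have depth at most $2n-1$. In particular, $\tau\le\omega^{2n}$.*

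4. *If $f$ is definable, there are closed definable sets $Z_k$, depending only on $f$, with $\dim Z_k\le n-k$ and $Z_{n+1}=\emptyset$, such that every non-critical iterate of depth $k$ lies in $Z_k$. Moreover $\tau\le\omega^n(N+1)$, where $N$ is the number of points of $Z_n$.*

5. *If the strong KL-inequality holds at $x^\tau$, in particular if $f$ is definable, then the whole run has finite length and converges at every limit stage.*

**Proof:** 1) The estimates are trivial at critical points. Let $x^\alpha$ be non-critical of depth $k$, and take the chain of Proposition 1. All its sets lie in $\partial f(x^\alpha)$.

Choose any $h_0\in K_0$, and for $i\ge1$ let $h_i\in K_i$ be the vector given by (5) for $K_{i-1}\prec K_i$. By (6), the points $h_0,\dots,h_k$ have mutual distances at least $\delta=c_1\sigma(x^\alpha)$. The open balls of radius $\delta/2$ around them are disjoint and lie in $B(0,L+\delta/2)$. Comparing volumes gives $k+1\le(1+2L/\delta)^n$, which is (7).

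If $\tau<\omega^\omega$, then $x^\tau$ is critical by the stopping rule. If $\tau=\omega^\omega$, then $\sigma(x^{\omega^k})\to0$ by (7). The accumulation point $x^\tau$ is then critical by lower semicontinuity of $\sigma$. This proves item 1.

2) For steepest descent, put $s_i=\operatorname{dist}(0,K_i)\in(0,L]$. Consider (5) for $K_{i-1}\prec K_i$. Since $P=I$ and $\widetilde\gamma=1$, the first inequality says that $g$ is the element of least norm of $K_{i-1}$. Write $s=s_{i-1}=\|g\|$ and

$$D=L^2+(1-2\gamma)s^2\ \ge\ 2(1-\gamma)s^2.$$

For $\mu\in[0,1]$, the inequalities $h^\top g\le\gamma s^2$ and $\|h\|\le L$ give

$$s_i^2\le\|(1-\mu)g+\mu h\|^2\le s^2-2\mu(1-\gamma)s^2+\mu^2D.$$

The choice $\mu=(1-\gamma)s^2/D$ yields $s_i^2\le s^2(L^2-\gamma^2s^2)/D$. Therefore

$$\frac1{s_i^2}\ge\frac1{s^2}+\frac{(1-\gamma)^2}{L^2-\gamma^2s^2}\ge\frac1{s_{i-1}^2}+\frac{(1-\gamma)^2}{L^2}. \tag{8}$$

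Summing over $i$, with $s_0\le L$ and $s_k=\sigma(x^\alpha)$, proves item 2.

3) Suppose in addition that $f$ is semismooth. The dimensions $d_i=\dim K_i$ are non-decreasing. Assume $d_{i-1}=d_i$, so that $K_{i-1}$ and $K_i$ have the same affine hull $A$.

The form $v\mapsto v^\top w_i$ is then constant on $A$. Since $w_i\in K_i$, its value there is $\|w_i\|^2$. Hence $w_i$ is the point of $A$ nearest to the origin, and

$$\operatorname{dist}(0,A)=s_i>0.$$

In particular $d_i<n$. By (8), $K_{i-1}\ne K_i$, so $d_i>0$. If $i<k$, then $s_{i+1}<s_i$ shows that $K_{i+1}\not\subset A$, so $d_{i+1}>d_i$.

Thus in the list $d_0,\dots,d_k$ the values $0$ and $n$ occur at most once, and every other value occurs at most twice. This gives $k+1\le2n$ and proves item 3.

4) Let $f$ be definable, so that the graph of $\partial f$ is definable. Put $Z_0=\mathbb R^n$. Let $E_k$ be the set of points of $Z_k$ at which the restriction of $\partial f$ to $Z_k$ is discontinuous in the Hausdorff metric, and put $Z_{k+1}=\overline{E_k}$. These sets are definable.

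By Fort's theorem [11], an upper semicontinuous map from a complete metric space to the nonempty compact subsets of $\mathbb R^n$ is continuous at a dense set of points. So $E_k$ has empty interior relative to $Z_k$. By cell decomposition [18], such a definable subset of a nonempty $Z_k$ has smaller dimension than $Z_k$, and so does its closure. Hence $\dim Z_k\le n-k$, the set $Z_n$ is finite, and $Z_{n+1}$ is empty.

We show by induction that non-critical iterates of depth $k$ lie in $Z_k$. This is clear for $k=0$. For $k\ge1$, the points $x^{\alpha_j}$ lie in $Z_{k-1}$, and so does their limit $x^\alpha$. Along a subsequence, $\partial f(x^{\alpha_j})\to K_{k-1}$, which differs from $\partial f(x^\alpha)$ by (6). Hence $x^\alpha\in E_{k-1}\subset Z_k$.

If $\tau>\omega^n(N+1)$, the iterates $x^{\omega^nm}$ with $1\le m\le N+1$ would be non-critical points of $Z_n$ with distinct objective values. This is impossible, and item 4 follows.

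5) The stage $\tau$ is finite, or a limit ordinal plus a non-negative integer. So item 5 follows from Lemma 1. □

## 8 Consequences and comments

**Corollary 1.** *Let $f$ be locally Lipschitz with $\Omega$ bounded, and let $0<\epsilon<L$. Restarted steepest descent reaches a point with $\sigma(x)\le\epsilon$ no later than stage $\omega^k$, where*

$$k=\left\lceil\frac{L^2/\epsilon^2-1}{(1-\gamma)^2}\right\rceil.$$

**Proof:** Either the run stops earlier at a critical point, or item 2 of Theorem 1 applies to $x^{\omega^k}$. □

**Corollary 2.** *If $f$ is the maximum of $m$ functions $f_i$ of class $C^1$ and $\Omega$ is bounded, then $\tau\le\omega^m$ in every dimension.*

**Proof:** Here $\partial f(x)$ is the convex hull of the active gradients. In Proposition 1 we may assume that the $x^{\alpha_j}$ share an active set $I$. These indices remain active at $x^\alpha$, and $K_{k-1}=\operatorname{conv}\{\nabla f_i(x^\alpha):i\in I\}$. Since $K_{k-1}\ne K_k$, a further index is active at $x^\alpha$. By induction, a non-critical iterate of depth $k$ has at least $k+1$ active indices, so $k<m$. □

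**Remark 2.** The standard model is strict at $\bar x$, in the sense of [17], if

$$f(y)\le f(x)+f^\circ(x,y-x)+o(\|y-x\|)\qquad\text{as }x,y\to\bar x.$$

At the rejected point $y=x-t'Pg'$ of $(D_2)$, the value $f(y)$ exceeds this model by at least $c_1\sigma(x)\|y-x\|$. By part 1) of the proof of Proposition 1, strictness therefore excludes non-critical limits of depth 1. We recover the convergence result of [17], and we see that strictness serves to lower the bound on $\tau$ from $\omega^\omega$ to $\omega$.

**Remark 3.** Items 1, 2 and 4 of Theorem 1 remain true if $x^{\alpha+1}$ is any point whose value is at most that obtained by one step of the plain method from $x^\alpha$. This includes exact linesearch, and hence the classical counterexamples. Lemma 1 is no longer available, but in Proposition 1 we may start with a subsequence of the $x^{\alpha_j}$ converging to $x^\alpha$. Along it, the stepsizes of the plain method tend to zero and are therefore backtracked. Part 2) of that proof and the proofs of the three items then apply.

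## 9 Limiting examples

In this section we use the plain method, with arbitrary fixed $\gamma,\theta\in(0,1)$. The examples depend on these two parameters.

Call a path of steepest descent steps *rigid* if it converges at all limit stages, each $t_\alpha$ is a power $\theta^m$ with $m\ge0$, and $(D_1)$ holds for $t_\alpha$ but fails for every $t\ge t_\alpha/\theta$. The plain method follows every rigid path. Rigidity is preserved by translations, and by the scaling $f\mapsto\mu f(\cdot/\mu)$ when $\mu\le1$ is a power of $\theta$. That scaling multiplies points and stepsizes by $\mu$.

The first example shows that (1) is sharp up to the factor $(1-\gamma)^2$.

**Theorem 2.** *For every $k\ge0$ there are a coercive $1$-Lipschitz function on $\mathbb R^{k+1}$ and a starting point for which the plain method satisfies*

$$\sigma(x^\alpha)=\big(1+\operatorname{dep}(\alpha)\big)^{-1/2},\qquad 1\le\alpha\le\omega^k. \tag{9}$$

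**Proof:** 1) Write $\mathbf 1=(1,\dots,1)$. We construct by induction a function $G$ on $\mathbb R^{k+1}$ with these properties.

(a) $G$ is non-decreasing in each variable, and $G(x+s\mathbf 1)=G(x)+s$.

(b) $G(x)-\max_ix_i$ is bounded.

(c) There is a bounded rigid path satisfying (9), from a point $x^1=p$ to $x^{\omega^k}=0$. Moreover $G(0)=0$, and $\partial G(0)$ is the unit simplex.

By (a), $G$ is $1$-Lipschitz and all its subgradients lie in the unit simplex. The theorem then holds for $f=\max\{G,\|\cdot\|-R\}$ with $R$ large. For $k=0$ we take $G(x)=x$ and $p=0$.

2) Let $k\ge1$, and suppose $G$ has been constructed on $\mathbb R^k$. Put $\Delta=\theta/k$. Choose $c$, and then a power $q<1/4$ of $\theta$, such that

$$\gamma\Delta<(1-q)c,\qquad c<\min\{1,\gamma/\theta\}\,\Delta.$$

For a small power $\mu$ of $\theta$, define

$$b=\frac{\Delta\mathbf 1+q\mu p}{1-q},\qquad A_j(x)=q^jc+q^j\mu\,G\!\left(\frac{x-q^jb}{q^j\mu}\right),\qquad j\ge0.$$

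Let $e=\Delta/(1-q)-c>0$. By (b), we have $A_j(x)=\max_ix_i-q^j(e+O(\mu))$, uniformly in $x$ and $j$. We can therefore fix $\mu$ so small that

$$A_i\ge A_j+q^je/2\quad(i>j),\qquad \mu G(p)<c,\qquad (1-q)c-q\mu G(p)\ge\gamma\Delta. \tag{10}$$

The function

$$G^+(x,z)=\inf_{j\ge0}\ \max\{A_j(x),\ z+q^jc/2\}$$

satisfies (a) and (b) on $\mathbb R^{k+1}$.

3) Let the $j$th *leg* consist of the points $(q^j(b+\mu x^\alpha),0)$ with $1\le\alpha\le\omega^{k-1}$. It is a rigid path for $A_j$, and the values of $A_j$ on it lie in $[q^jc,2q^jc)$.

In the infimum defining $G^+$, the terms with $i<j$ are at least $z+2q^jc$. Those with $i>j$ are at least $A_j+q^je/2$. Hence $G^+=A_j$ near each point of the leg, and

$$G^+(y,0)\ge\min\{A_j(y),2q^jc\}\qquad\text{for all }y.$$

So the leg is also rigid for $G^+$, with the same values of $\sigma$.

At its endpoint $(q^jb,0)$, the value is $q^jc$ and the least-norm subgradient is $(\mathbf 1/k,0)$. Since $b-\Delta\mathbf 1=q(b+\mu p)$, the stepsize $t=q^j\theta$ leads to the first point of the next leg. This step is accepted by the last inequality in (10). A stepsize $t\ge q^j$ would require a decrease of at least $\gamma q^j\Delta/\theta>q^jc$. That is impossible, because $G^+(\cdot,0)\ge0$.

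4) The legs therefore form a rigid path, which converges to $0$ at stage $\omega^k$, and $G^+(0)=0$. By upper semicontinuity, $\partial G^+(0)$ contains the first $k$ unit vectors.

For $z\ge0$ we have $G^+(0,z)=z$, since $A_j(0)\to0$. The mean value theorem gives subgradients with last coordinate $1$ at points arbitrarily close to the origin. These lie in the simplex, so they equal the last unit vector. Hence $\partial G^+(0)$ is the full simplex, whose distance from the origin is $(k+1)^{-1/2}$. This proves (c). □

The second example shows that the exponent $n$ for definable functions cannot be lowered, even under convexity.

**Theorem 3.** *For every $n\ge1$ there are a coercive convex piecewise linear function on $\mathbb R^n$ and a starting point for which the plain method has $\tau=\omega^n$.*

**Proof:** 1) We construct a maximum $F$ of finitely many linear forms, positive away from $0$, together with a bounded rigid path from a point $p\ne0$ to $x^{\omega^n}=0$. The origin is the only critical point of such a function. We also require that $T=\sum_\alpha t_\alpha$ be finite and that, for some $m>0$,

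$$F(x^\alpha-tg_\alpha)-F(x^\alpha)+\gamma t\|g_\alpha\|^2\ge mt\qquad\text{for all }\alpha<\omega^n,\ t\ge t_\alpha/\theta. \tag{11}$$

Put $Q=(1-\gamma)/(1+\gamma)$, and let $q$ be the power of $\theta$ in $[\theta Q,Q)$. Then

$$q<1-\gamma(1+q),\qquad m_1:=1+\gamma-\frac{2\theta}{1+q}>0. \tag{12}$$

For $n=1$ take $F(y)=|y|$ and $p=\theta/(1+q)$. The stepsize $\theta$ leads from $p$ to $-qp$. By (12) it is accepted, and (11) holds with $m=m_1$. Symmetry and scaling give the rest of the path.

2) Suppose $F,p,T,m$ are given in dimension $n$. Choose $a>0$ with $a^2\le m/2$, and put $H(u,y)=F(u)+ay$.

For a small power $\mu$ of $\theta$, the intermediate value theorem gives $r,s>0$ and an angle $\varphi$ with

$$r+s=a\theta,\qquad s\sin\varphi=\mu\|p\|,\qquad s\cos\varphi=qr+a\mu T.$$

As $\mu\to0$, we have $r\to a\theta/(1+q)$, $s/r\to q$ and $\varphi\to0$.

Let $e=p/\|p\|$, and let $R$ be the reflection in the hyperplane orthogonal to

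$$\nu=\big(\sin(\varphi/2)\,e,\ \cos(\varphi/2)\big).$$

Then $R(0,-1)=(\sin\varphi\,e,\cos\varphi)$. Define $F^+=\max\{H,H\circ R\}$, which is invariant under $R$ and is a maximum of finitely many linear forms.

For small $\mu$, the function $H$ increases in the direction $\nu$. Hence $F^+=H$ on the half-space $\{x:\nu^\top x\ge0\}$. On that half-space $y\ge-\tan(\varphi/2)\|u\|$, so $F^+$ is positive away from $0$ when $\mu$ is small.

3) Start at $p^+=(0,r)$, where the least-norm subgradient is $(0,a)$. For $v>0$ we have $F^+(0,-v)=abv$, where

$$b=\cos\varphi+a^{-1}F(e)\sin\varphi\to1\qquad(\mu\to0).$$

The stepsize $\theta$ leads to $(0,-s)$. It is accepted if $bs\le r-\gamma(r+s)$, which holds for small $\mu$ by (12). For $t\ge1$, the left side of (11) equals

$$ab(ta-r)-ar+\gamma ta^2\ \ge\ ta^2\big(b+\gamma-(1+b)r/a\big).$$

The last bracket tends to $m_1$. So for small $\mu$ this step satisfies (11) with constant $a^2m_1/2$.

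4) The mirror image of the new point is $R(0,-s)=(\mu p,\,qr+a\mu T)$. From there consider the path

$$\Big(\mu x^\alpha,\ qr+a\mu\sum_{\alpha\le\xi<\omega^n}t_\xi\Big),\qquad 1\le\alpha\le\omega^n.$$

It stays within $O(\mu)$ of $(0,qr)$, hence in the open half-space where $F^+=H$. Its least-norm subgradients are $(g_\alpha,a)$ and its stepsizes are $\mu t_\alpha$. These steps are accepted, since the linear term adds $ta^2$ to both the actual and the predicted decrease. Because $F^+\ge H$, inequality (11) holds with constant $m-(1-\gamma)a^2\ge m/2$.

Reflecting back, the run from $p^+$ arrives at $qRp^+$ at stage $\omega^n$. By symmetry and homogeneity this cycle repeats, scaled by $q$ each time. The run reaches $0$ exactly at stage $\omega^{n+1}$, and its stepsizes have the finite sum $(\theta+\mu T)/(1-q)$. □

The last example shows that the KL-inequality does not improve the general ordinal bound.

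**Theorem 4.** *There are a coercive $1$-Lipschitz function on $\mathbb R$, satisfying the strong KL-inequality everywhere, and a starting point for which the plain method has $\tau=\omega^\omega$.*

**Proof:** 1) Fix $0<\rho<\min\{1/2,\ 1-\gamma,\ \gamma(1-\theta)/5\}$. For $1\le\alpha<\omega^\omega$ put

$$W(\alpha)=\{\beta:\alpha<\beta<\alpha+\omega^{\operatorname{dep}(\alpha)+1}\}.$$

Each $\beta$ belongs to only finitely many of these sets. Indeed, if $\beta\in W(\alpha)$ and $\operatorname{dep}(\alpha)=i$, then $\alpha$ and $\beta$ have the same counters above position $i$, and the $i$th counter of $\alpha$ is positive and at most that of $\beta$.

Choose weights $\pi_\beta>0$ with sum $1$. By recursion on $\beta$, choose a power $t_\beta\le1$ of $\theta$ so small that $\ell_\beta=t_\beta\rho^{\operatorname{dep}(\beta)}$ satisfies

$$\ell_\beta\le\pi_\beta\,\rho^{\operatorname{dep}(\alpha)+1}\ell_\alpha\quad\text{if }\beta\in W(\alpha),\qquad \ell_\beta\le\pi_\beta\,\rho^{2k+2}\quad\text{if }\omega^k\le\beta<\omega^{k+1}. \tag{13}$$

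Put $x^\alpha=\sum_{\alpha\le\beta<\omega^\omega}\ell_\beta$. The intervals $I_\alpha=[x^{\alpha+1},x^\alpha]$ cover $(0,x^1]$.

Let $f(x)=-x$ for $x\le0$, and $f(x)=\int_0^xf'$ for $x>0$, with the following slopes. To the right of $x^1$ the slope is $1$. On $I_\alpha$, with $i=\operatorname{dep}(\alpha)$, the slope is

- $\rho^i$ on the right part, of length $\gamma\ell_\alpha$;
- $1$ on the left part, of length $\rho^{i+1}\ell_\alpha$;
- $\rho^{i+1}$ in between.

2) Fix $\alpha$ of depth $i$. Immediately to the left of $x^\alpha$ the slope is $\rho^i$. Immediately to the right it is $1$ if $i=0$. If $i\ge1$, all $\beta<\alpha$ close to $\alpha$ have depth less than $i$, so the nearby slopes are at least $\rho^i$. The least-norm subgradient at $x^\alpha$ is therefore $\rho^i$. The stepsize $t_\alpha$ leads to $x^{\alpha+1}$ with decrease at least $\gamma\rho^i\ell_\alpha$, so it is accepted.

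3) Consider a trial step of length $D\ge\ell_\alpha/\theta$, covering the interval $J=[x^\alpha-D,x^\alpha]$. For $\beta=\alpha$, and for each $\beta>\alpha$ of depth greater than $i$, let $E_\beta$ be the union of the left part of $I_\beta$ and all $I_\xi$ with $\xi\in W(\beta)$.

Every $\xi>\alpha$ of depth at most $i$ belongs to one of these sets $W(\beta)$. Hence the slope on $J$ is at most $\rho^{i+1}$, except on the $E_\beta$ and on the right part of $I_\alpha$.

By (13), $E_\beta$ has measure at most $2\rho^{i+1}\ell_\beta$. If $E_\beta$ meets $J$, then at least half of $I_\beta$ lies in $J$, so the corresponding $\ell_\beta$ have sum at most $2D$. Consequently

$$f(x^\alpha)-f(x^\alpha-D)\le\gamma\rho^i\ell_\alpha+5\rho^{i+1}D\le(\gamma\theta+5\rho)\rho^iD<\gamma\rho^iD.$$

The trial is rejected, and the path is rigid. It reaches $0$ at stage $\omega^\omega$.

4) For $x^{\omega^{k+1}}\le x\le x^{\omega^k}$ we have $\sigma(x)\ge\rho^{k+1}$, while (13) gives $f(x)\le x\le\rho^{2k+2}$. So $0$ is the only critical point, and $\sigma(x)^2\ge f(x)$ near $0$. This is the strong KL-inequality with $\kappa(s)=2\sqrt s$. □

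## 10 Conclusion

For locally Lipschitz functions with a bounded initial level set, subgradient-oriented descent reaches a Clarke critical point when it is restarted at its exact limits. No strict model is needed, because each level of nesting adds to the subdifferential a vector that explains the rejected steps of the level below. The general bound $\omega^\omega$, the dimension-free order $k^{-1/2}$ for steepest descent, and the exponent $n$ for definable functions are optimal. For steepest descent on convex or semismooth functions we have placed the optimal exponent between $n$ and $2n$, and its exact value remains open.

## References

[1] P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16:531–547, 2005.

[2] E. Asarin, O. Maler. Achilles and the tortoise climbing up the arithmetical hierarchy. *J. Comput. System Sci.* 57:389–398, 1998.

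[3] A. Asl, M. L. Overton. Analysis of the gradient method with an Armijo–Wolfe line search on a class of non-smooth convex functions. *Optim. Methods Softw.* 35:223–242, 2020.

[4] J. Bolte, A. Daniilidis, A. Lewis. Tame functions are semismooth. *Math. Programming* 117:5–19, 2009.

[5] J. Bolte, A. Daniilidis, A. Lewis, M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.* 18:556–572, 2007.

[6] J. Caristi. Fixed point theorems for mappings satisfying inwardness conditions. *Trans. Amer. Math. Soc.* 215:241–251, 1976.

[7] F. H. Clarke. *Optimization and Nonsmooth Analysis.* Wiley, 1983.

[8] A. Daniilidis, D. Drusvyatskiy. Pathological subgradient dynamics. *SIAM J. Optim.* 30:1327–1338, 2020.

[9] D. Davis, D. Drusvyatskiy, S. Kakade, J. D. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.* 20:119–154, 2020.

[10] V. F. Dem'yanov, V. N. Malozemov. *Introduction to Minimax.* Wiley, 1974.

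[11] M. K. Fort. Points of continuity of semi-continuous functions. *Publ. Math. Debrecen* 2:100–102, 1951.

[12] J.-B. Hiriart-Urruty, C. Lemaréchal. *Convex Analysis and Minimization Algorithms I.* Springer, 1993.

[13] C. Kanzow, L. Lehmann. A nonmonotone descent method for optimization problems defined by upper-$\mathcal C^2$ functions over submanifolds. arXiv:2605.26909, 2026.

[14] S. Kong, A. S. Lewis. The cost of nonconvexity in deterministic nonsmooth optimization. arXiv:2210.00652, 2022.

[15] G. Kornowski. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837, 2026.

[16] R. Mifflin. Semismooth and semiconvex functions in constrained optimization. *SIAM J. Control Optim.* 15:959–972, 1977.

[17] D. Noll. Convergence of non-smooth descent methods using the Kurdyka-Łojasiewicz inequality. *J. Optim. Theory Appl.* 160:553–572, 2014. Algorithm numbers refer to the preprint version.

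[18] L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.

[19] P. Wolfe. A method of conjugate subgradients for minimizing nondifferentiable functions. *Math. Programming Study* 3:145–173, 1975.

[20] J. Xu, G. Li, T. K. Pong. Kurdyka-Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods. arXiv:2610.26263, 2026.

[21] J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *Proc. 37th International Conference on Machine Learning*, 2020.
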